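# A pyramidally solvable class of the traveling salesman problem containing the classes of Baki and Demidenko

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a sufficient condition for an asymmetric traveling salesman problem to have an optimal tour that is pyramidal in the given numbering of the nodes. It follows from Baki's condition and from Demidenko's, and it also holds for matrices that satisfy neither. It can be tested in $O(n^3)$ time, whereas Baki's test takes $O(n^4)$. The condition is the first level of a strict hierarchy that exhausts the pyramidally solvable matrices, and each fixed level is polynomially testable. We also prove that it is coNP-complete to decide whether all interval submatrices of a matrix are pyramidally solvable.

*MSC:* 90C27

*Keywords:* Traveling salesman problem; Pyramidal tour; Demidenko condition; Hereditary property

## 1. Introduction

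Let $C$ be an $n\times n$ matrix of arc costs on the node set $N=\{1,\dots,n\}$, with $n\ge3$ and zero diagonal. The traveling salesman problem (TSP) asks for a tour $\tau$ of least cost $C(\tau)$. A tour is *pyramidal* if it climbs from the smallest node to the largest in increasing order and returns in decreasing order. A cheapest pyramidal tour can be found in $O(n^2)$ time [8]. The matrix is *pyramidally solvable* if this tour is optimal among all tours. Accounts of this and other solvable cases are given in [4,5,8].

The classical sufficient conditions are those of Demidenko [6] and, for symmetric matrices, van der Veen [14]. They were extended separately. Baki and Kabadi [3] generalized the first. Baki [2] generalized the second by comparing the costs of inserting pyramidal paths into different arcs, and he tested the resulting condition in $O(n^4)$ time. The related conditions of [7,11,12] lead to optimal tours in a wider family than the pyramidal one.

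Baki also asked for a characterization of the symmetric or asymmetric matrices that have a *hereditary* property sufficient for pyramidal solvability. A property is hereditary if it survives the deletion of an initial and a final segment of the nodes.

Baki's proof uses one lower bound for all tours on $\{1,\dots,p\}$. We use a bound that depends on the arc into which the remaining nodes will be inserted. Our results are as follows.

* We obtain a pyramidally solvable class $\mathcal P_0$ that is recognizable in $O(n^3)$ time (Theorems 1 and 2).
* The class $\mathcal P_0$ contains the classes of Baki and Demidenko, and it allows the two kinds of hypothesis to be mixed (Theorem 4). For example, a symmetric matrix is pyramidally solvable if, at each index separately, it satisfies either Demidenko's inequalities or van der Veen's. For every $n\ge6$, the class contains a nonempty open set of matrices that violate Baki's condition and every earlier condition listed in [2].
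* There are classes $\mathcal P_0\subsetneq\mathcal P_1\subsetneq\cdots$, each polynomially recognizable, whose union is the set of all pyramidally solvable matrices (Theorem 3).
* Recognizing the matrices in Baki's question is coNP-complete, even for symmetric 0–1 matrices (Theorem 6). So they have no polynomially testable characterization unless P = NP.

Three general ideas are borrowed. Writing a tour as a sequence of insertions underlies both [2] and the formulation of Arthanari and Usha [1]. Bounding a set of requirements by its most expensive small subset is the device of Haslum and Geffner [9] in planning. Our reduction uses gadgets with two traversal modes, in the manner of Papadimitriou and Steiglitz [13].

Section 2 fixes notation, and Section 3 presents the new classes and their tests. Section 4 compares them with earlier classes. Section 5 treats hereditary properties.

## 2. Notation and definitions

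Put $[q]=\{1,\dots,q\}$ and $N_q=\{q+1,\dots,n\}$. An *arc on* $S$ is an ordered pair of distinct nodes of $S$. We regard tours as sets of arcs; the tour on $[2]$ is $\{(1,2),(2,1)\}$. A *peak* of a tour is a node larger than both of its neighbors. A tour is pyramidal exactly when it has one peak. We write $\pi(S)$ for the least cost of a pyramidal tour on $S$.

An *interval submatrix* is a principal submatrix on three or more consecutive nodes. The transpose of $C$ is $C^T$, and $C_R$ is $C$ with the numbering reversed. Running times count arithmetic operations and comparisons.

Inserting a node $q$ into an arc $(a,b)$ removes that arc and *creates* $(a,q)$ and $(q,b)$. Its cost is
$$\delta_q(a,b)=C(a,q)+C(q,b)-C(a,b).$$
For $q\ge3$, let $m_q$ be the minimum of $\delta_q(f)$ over all arcs $f$ on $[q-1]$.

A *block* on a nonempty set $S$ is an ordering $(s_1,\dots,s_r)$ of $S$ that first increases and then decreases; either part may be trivial. For $a,b<\min S$, the least cost of inserting such a block into $(a,b)$ is
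$$H_S(a,b)=\min\{C(a,s_1)+C(s_1,s_2)+\dots+C(s_r,b)\}-C(a,b).$$
Set $H_\emptyset=0$. The smallest node of a block comes first or last. Hence, for $a,b<q$ and $S\subseteq N_q$,
$$H_{S\cup\{q\}}(a,b)=\delta_q(a,b)+\min\{H_S(a,q),H_S(q,b)\}.\tag{1}$$

**Definition 1.** Let $L_2(1,2)=L_2(2,1)=C(1,2)+C(2,1)$. For $q=3,\dots,n$, define
$$\ell_q=\min\{L_{q-1}(f)+\delta_q(f): f\text{ is an arc on }[q-1]\}.$$
For an arc $e$ on $[q]$ that is incident with $q$, let
$$L_q(e)=\min\{L_{q-1}(f)+\delta_q(f):\text{inserting }q\text{ into }f\text{ creates }e\},\tag{2}$$
where $f$ again ranges over arcs on $[q-1]$. For an arc $e$ on $[q-1]$, let
$$L_q(e)=\max\{\ell_q,\;L_{q-1}(e)+m_q\}.\tag{3}$$

## 3. A larger pyramidally solvable class of the TSP

**Lemma 1.** *If $\tau$ is a tour on $[q]$, then $C(\tau)\ge L_q(e)$ for all $e\in\tau$. If $q\ge3$, then also $C(\tau)\ge\ell_q$.*

**Proof.** We use induction on $q$, the case $q=2$ being clear. Let $\tau$ arise from a tour $\sigma$ on $[q-1]$ by inserting $q$ into $f$. Then
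$$C(\tau)=C(\sigma)+\delta_q(f)\ge L_{q-1}(f)+\delta_q(f).$$
The right side is at least $\ell_q$, and it is at least $L_q(e)$ for both created arcs $e$. Every other arc $e$ of $\tau$ belongs to $\sigma$, so $C(\tau)\ge L_{q-1}(e)+m_q$ as well. $\square$

**Theorem 1.** *Suppose that*
$$L_p(a,b)+H_{N_p}(a,b)\ge\pi(N)\tag{4}$$
*for all $3\le p<n$ and all distinct $a,b<p$. Then $C$ is pyramidally solvable.*

**Proof.** Consider any non-pyramidal tour $\tau$, and call its second largest peak $p$. Then $3\le p<n$. Every maximal run of nodes of $N_p$ along $\tau$ contains a peak, and $n$ is the only peak in $N_p$. So there is a single run, and it is a block.

Let $a$ precede the run and $b$ follow it. These nodes are distinct, and neither equals $p$ because $p$ is a peak. Removing the block leaves a tour on $[p]$ that contains $(a,b)$. Lemma 1 and (4) give
$$C(\tau)\ge L_p(a,b)+H_{N_p}(a,b)\ge\pi(N).\qquad\square$$

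Let $\mathcal P_0$ be the class of matrices satisfying (4).

**Theorem 2.** *A matrix belongs to $\mathcal P_0$ if and only if $\ell_n=\pi(N)$. This can be decided in $O(n^3)$ time and $O(n^2)$ space.*

**Proof.** For $2\le q<n$, let $\varphi_q$ be the minimum of $L_q(e)+H_{N_q}(e)$ over the arcs $e$ on $[q]$. The pyramidal tours on $N$ are those obtained by inserting a block on $N_2$ into the tour on $[2]$. Thus $\varphi_2=\pi(N)$. Also $\varphi_{n-1}=\ell_n$.

Let $3\le q<n$. By (1) and (2), the minimum over the arcs incident with $q$ equals $\varphi_{q-1}$. The remaining arcs give the left sides of (4) with $p=q$. Therefore $\ell_n$ is the minimum of $\pi(N)$ and all left sides of (4). This proves the equivalence.

Given the table $L_{q-1}$, we obtain $m_q$, $\ell_q$ and $L_q$ in $O(q^2)$ time. Only two tables are kept at once, and $\pi(N)$ takes $O(n^2)$ time. $\square$

The bound improves when several arcs are tracked together.

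**Definition 2.** Fix $k\ge1$, and let $F$ be a set of arcs on $[q]$. If no tour on $[q]$ contains $F$, put $\Lambda^k_q(F)=\infty$. Otherwise put $\Lambda^k_2(F)=C(1,2)+C(2,1)$ and, for $q\ge3$,
$$\Lambda^k_q(F)=\max_{G\subseteq F,\ |G|\le k}\ \min_f\ \bigl\{\delta_q(f)+\Lambda^k_{q-1}(G^-\cup\{f\})\bigr\}.\tag{5}$$
Here $G^-$ consists of the arcs of $G$ not incident with $q$. The minimum is over the arcs $f\notin G$ on $[q-1]$ such that inserting $q$ into $f$ creates every arc of $G\setminus G^-$. Let $\mathcal P_k$ be the class of matrices with $\Lambda^k_n(\emptyset)=\pi(N)$.

Note that $\Lambda_q^k(F)$ cannot decrease when $F$ is enlarged.

**Theorem 3.**

1. *For fixed $k\ge1$, every matrix in $\mathcal P_k$ is pyramidally solvable, and membership can be decided in $O(n^{2k+3})$ time.*
2. *Every pyramidally solvable $n\times n$ matrix belongs to $\mathcal P_{\lfloor n/2\rfloor}$.*
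3. *For every $k\ge0$ we have $\mathcal P_k\subseteq\mathcal P_{k+1}$. Some matrix outside $\mathcal P_k$ has all its interval submatrices, itself included, in $\mathcal P_{k+1}$.*

**Proof.** *Part 1.* We have $\Lambda^k_q(F)\le C(\tau)$ for every tour $\tau\supseteq F$ on $[q]$. Indeed, let $\tau$ arise from $\sigma$ by inserting $q$ into $f$. For every $G\subseteq F$, this $f$ is allowed in (5) and $G^-\cup\{f\}\subseteq\sigma$, so induction applies. Hence $\Lambda_n^k(\emptyset)$ is a lower bound on every tour.

Only sets of at most $k+1$ arcs occur in the recursion. For each $q$, the inner minima involve $O(n^{2k+2})$ pairs $(G,f)$, and there are $O(n^{2k+2})$ outer maxima, each of bounded size.

*Part 2.* Let $k=\lfloor n/2\rfloor$. We show by induction on $q$ that, if $|F|\le n-q$ and $F$ lies in a tour on $[q]$, then $\Lambda_q^k(F)$ is the least cost of such a tour. The case $q=2$ is clear.

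For $q\ge3$ we have $|F|\le\min\{q,n-q\}\le k$, so we may take $G=F$ in (5). Let $f$ attain the minimum. By induction, some tour containing $F^-\cup\{f\}$ costs $\Lambda^k_{q-1}(F^-\cup\{f\})$. Inserting $q$ into $f$ gives a tour that contains $F$ and costs at most $\Lambda^k_q(F)$. Part 1 gives the reverse inequality. Now take $q=n$ and $F=\emptyset$.

*Part 3.* Induction on $q$ gives $\Lambda^{k+1}_q\ge\Lambda^k_q$. With the choices $G=\emptyset$ and $G=\{e\}$, it also gives $\Lambda^1_q(\emptyset)\ge\ell_q$ and $\Lambda^1_q(\{e\})\ge L_q(e)$. This proves the inclusions.

For strictness, put $r=2k+3$ and $n=3k+5$. Give cost 1 to the arcs of
$$\Gamma=\{(i,i+k+2):1\le i\le k+1\},$$
and cost 0 to all other arcs. In each interval submatrix, the tour that visits the nodes in increasing order costs 0. In each of them we also have $\Lambda_q^{k+1}(F)\ge\sum_{e\in F}C(e)$. This follows by induction on taking $G=F\cap\Gamma$ in (5), since the term $-C(f)$ of $\delta_q(f)$ cancels. So all interval submatrices lie in $\mathcal P_{k+1}$.

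If $k=0$, then $L_3(1,3)=1$, $m_4=-1$ and $\ell_4\le0$. Thus $L_4(1,3)=0$ and $\ell_5\le-1<\pi(N)$.

If $k\ge1$, we claim that $\Lambda^k_{r+i}(F)\le k-i$ for all $F\subseteq\Gamma$ and $0\le i\le k+2$. Every $G\subseteq\Gamma$ lies in a tour on $[r]$ of cost $|G|$: visit the tails of $\Gamma\setminus G$, then node $k+2$, then the heads of $\Gamma\setminus G$, and then the arcs of $G$. This settles $i=0$. For $i>0$ and any $G$ in (5), choose $f\in\Gamma\setminus G$. Then $\delta_{r+i}(f)=-1$, and the claim follows by induction. In particular $\Lambda^k_n(\emptyset)<0=\pi(N)$. $\square$

## 4. Examples and relationships with earlier classes

In our notation, *Baki's condition* [2, Theorem 1] is
$$H_S(e)\ge\max\{H_S(q-1,q),H_S(q,q-1)\}\quad\text{for all arcs }e\text{ on }[q-1],\tag{6}$$
required for all $3\le q<x\le n$ with $S=\{q+1,\dots,x\}$.

For an index $j$ with $2\le j\le n-2$, consider the following inequalities, each for all $a<j$ and $x>j+1$:
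$$C(a,j)+C(x,j+1)\le C(a,j+1)+C(x,j),\tag{7}$$
$$C(a,j)+C(j,j+1)+C(j+1,x)\le C(a,j+1)+C(j+1,j)+C(j,x),\tag{8}$$
$$C(a,j)+C(j+1,x)\le C(a,x)+C(j+1,j).\tag{9}$$
*Demidenko's condition* requires (7) and (8) for both $C$ and $C^T$ at every $j$. For symmetric matrices it reduces to (7). *Van der Veen's condition* requires symmetry, and (9) at every $j$.

The two terms of the maximum in (3) correspond to the conditions of Baki and Demidenko, respectively. The next theorem lets each node use either one. Given $D\subseteq\{3,\dots,n-1\}$, call $S\subseteq N_q$ *$q$-admissible* if $S$ is empty, or if every node of $N_q\setminus S$ below $\max S$ belongs to $D$.

**Theorem 4.** *Suppose that some $D\subseteq\{3,\dots,n-1\}$ has the following properties.*

*(a) If $q\in D$ and $x>q$, then $\max\{\delta_q(q-1,x),\delta_q(x,q-1)\}\le m_q$.*

*(b) If $3\le q<n$ and $q\notin D$, then (6) holds for every nonempty $q$-admissible set $S$.*

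*Then $C$ and all its interval submatrices belong to $\mathcal P_0$.*

**Proof.** The hypotheses pass to interval submatrices, so it is enough to treat $C$. We prove by induction on $q\ge2$ that
$$L_q(e)+H_S(e)\ge\pi([q]\cup S)\tag{10}$$
for every arc $e$ on $[q]$ and every $q$-admissible $S$. For $q=2$, the left side is the cost of a pyramidal tour on $[2]\cup S$. Let $q\ge3$.

Suppose first that $e$ is incident with $q$, and let $f$ attain the minimum in (2). By (1),
$$L_q(e)+H_S(e)\ge L_{q-1}(f)+H_{S\cup\{q\}}(f).$$
The set $S\cup\{q\}$ is $(q-1)$-admissible, so (10) follows. Since $\ell_q$ is the minimum of $L_q(e)$ over these arcs, the case $S=\emptyset$ gives
$$\ell_q\ge\pi([q]).\tag{11}$$

Now let $e$ be an arc on $[q-1]$. If $S=\emptyset$, then (3) and (11) suffice. So assume $S\ne\emptyset$.

*Case 1: $q\in D$.* Then $S$ is $(q-1)$-admissible. By (3) and induction,
$$L_q(e)+H_S(e)\ge m_q+\pi([q-1]\cup S).$$
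In a cheapest pyramidal tour on $[q-1]\cup S$, the node $q-1$ is not a peak, so it has a neighbor $x\in S$. Inserting $q$ between these two nodes keeps the tour pyramidal. By (a) it costs at most $m_q$. This proves (10).

*Case 2: $q\notin D$.* A cheapest pyramidal tour on $[q]$ contains an arc $e'$ joining $q-1$ and $q$. Inserting a block on $S$ into $e'$ keeps the tour pyramidal. By (3), (11) and (b),
$$L_q(e)+H_S(e)\ge\pi([q])+H_S(e')\ge\pi([q]\cup S).$$

This completes the induction. Inequality (11) with $q=n$ and Lemma 1 give $\ell_n=\pi(N)$, and Theorem 2 applies. $\square$

**Corollary 1.** *Each of the following implies the hypotheses of Theorem 4, and hence membership in $\mathcal P_0$:*

1. *Baki's condition;*
2. *Demidenko's condition;*
3. *$C$ is symmetric and, for each $j\in\{2,\dots,n-2\}$ separately, either all the inequalities (7) or all the inequalities (9) hold at $j$.*

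**Proof.** For part 1, take $D=\emptyset$.

For the other parts, let $a<j$ and $\emptyset\neq S\subseteq N_{j+1}$. Applying (7) with $x$ the last node of a block, or (9) with $x$ its first node, gives
$$\text{(7) at }j\ \Rightarrow\ H_S(a,j)\ge H_S(a,j+1),\qquad\text{(9) at }j\ \Rightarrow\ H_S(a,j)\ge H_S(j+1,j).\tag{12}$$
Moreover, (7) and (8) at $j=q-1$ say precisely that
$$\delta_q(a,q-1)\ge\max\{\delta_q(x,q-1),\delta_q(q-1,x)\}\quad(a<q-1,\ x>q).\tag{13}$$

For part 2, take $D=\{3,\dots,n-1\}$. If $a<b<q$, then repeated use of (12) with $S=\{q\}$ gives $\delta_q(a,b)\ge\delta_q(a,q-1)$. Now apply (13). The arcs with $a>b$ are handled by the same argument for $C^T$. This proves (a).

For part 3, let $D$ consist of the nodes $q$ such that (7) holds at $q-1$. By symmetry, $H_S(a,b)=H_S(b,a)$, and (7) is equivalent to (8). Either implication in (12) raises the larger end of an arc by one. So for every arc $e$ on $[q-1]$ and every nonempty $S\subseteq N_{q-1}$, there is an $a<q-1$ with $H_S(e)\ge H_S(a,q-1)$.

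If $q\in D$, take $S=\{q\}$ and apply (13) to obtain (a). If $q\notin D$ and $S\subseteq N_q$, the second implication of (12) at $j=q-1$ gives (b). $\square$

**Example 1.** The matrix
$$B=\begin{pmatrix}0&1&1&2&2&2\\1&0&1&1&0&2\\1&1&0&1&1&2\\2&1&1&0&1&1\\2&0&1&1&0&1\\2&2&2&1&1&0\end{pmatrix}$$
satisfies (9) at $j=2$ and $j=4$, and (7) at $j=3$. Thus $B\in\mathcal P_0$. Claim 1 in Appendix A shows that $B$ violates Baki's condition and every condition listed in [2, Appendix A]. Transposing or reversing does not help, since $B=B^T=B_R$.

For $n>6$, extend $B$ symmetrically by setting $B(i,x)=B(i,6)+x-6$ for $i\le6<x$, and $B(i,x)=|i-x|$ for $i,x\ge6$. At $j\le4$, the inequalities with $x>6$ reduce to those with $x=6$. At $j\ge5$, inequality (7) holds. The violations persist in both numberings.

Now add $\varepsilon|i-j|$ to each entry $(i,j)$, with $\varepsilon>0$. This adds at least $2\varepsilon$ to the slack of every inequality in (a) and (b), and for small $\varepsilon$ the violations remain. By continuity, all nearby matrices, symmetric or not, satisfy Theorem 4 and violate those earlier conditions.

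The generalized Demidenko–Warren condition of [3], as summarized in [2], rests on two exchanges. One merges two insertions. The other moves a range of nodes into a single arc. The summary imposes them only when the top of the tour is a single node, and in that form they do not ensure pyramidal solvability (Claim 3). When they are imposed for all top blocks, they are covered by $\mathcal P_2$, as we now show.

Call two distinct arcs *compatible on* $[j]$ if some tour on $[j]$ contains both. For an arc $e$ with larger end $s<q$, let $d_q(e)$ be the minimum of $\sum_{j=s+1}^q\delta_j(f_j)$ subject to two rules:

* each $f_j$ is compatible with $e$ on $[j-1]$;
* if $s<j<q$ and $f_{j+1}$ is incident with $j$, then inserting $j$ into $f_j$ creates $f_{j+1}$.

**Theorem 5.** *Suppose that, for each $3\le q<n$ and each arc $e$ on $[q-1]$ with larger end $s$, at least one of the following holds:*

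*(i) $H_{N_q}(e)+\delta_q(f)\ge\min\{H_{N_{q-1}}(e),H_{N_{q-1}}(f)\}$ for every $f$ compatible with $e$ on $[q-1]$;*

*(ii) $H_{N_q}(e)+d_q(e)\ge H_{N_s}(e)$.*

*Then $C\in\mathcal P_2$.*

**Proof.** Write $\Lambda=\Lambda^2$. We show by induction that $\Lambda_q(\{e\})+H_{N_q}(e)\ge\pi(N)$ for $2\le q<n$ and every arc $e$ on $[q]$. The case $q=n-1$ gives the theorem. The base case and the arcs incident with $q$ are treated as in Theorem 4, using $G=\{e\}$ in (5).

Let $e$ be an arc on $[q-1]$. Taking $G=\{e\}$ gives an arc $f_q\ne e$ with
$$\Lambda_q(\{e\})\ge\delta_q(f_q)+\Lambda_{q-1}(\{e,f_q\}).$$
The left side is finite, so $e$ and $f_q$ are compatible. The last term is at least both $\Lambda_{q-1}(\{e\})$ and $\Lambda_{q-1}(\{f_q\})$. Under (i), the induction hypothesis finishes the step.

Under (ii), continue for $j=q-1,\dots,s+1$, taking $G=\{e,f_{j+1}\}$. This gives arcs $f_j$ with
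$$\Lambda_j(\{e,f_{j+1}\})\ge\delta_j(f_j)+\Lambda_{j-1}(\{e,f_j\}).$$
These arcs obey the two rules, so $\Lambda_q(\{e\})\ge d_q(e)+\Lambda_s(\{e\})$. Apply (ii) and the induction hypothesis at $s$. $\square$

We make no containment claim for the condition of [3] in its original formulation, or for the second condition of Demidenko listed in [2].

## 5. Hereditary pyramidal solvability

A matrix has a hereditary property sufficient for pyramidal solvability exactly when all its interval submatrices are pyramidally solvable. Baki's question therefore concerns the following decision problem.

**Theorem 6.** *It is coNP-complete to decide whether all interval submatrices of an integer matrix are pyramidally solvable. The problem remains coNP-hard for symmetric 0–1 matrices all of whose proper interval submatrices are pyramidally solvable.*

**Proof.** A negative answer is certified by an interval $I$ and a tour on $I$ of cost less than $\pi(I)$. For hardness we reduce from the directed Hamiltonian cycle problem [10]. Let $G_0$ be a loopless digraph with at least two nodes.

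*Step 1.* Replace each node $v$ by a path $v'\to v''\to v'''$, and each arc $(u,v)$ by $(u''',v')$. Number all nodes $v'$ first, then all $v''$, and then all $v'''$. The resulting digraph $G_1$, on $[m]$ say, is Hamiltonian exactly when $G_0$ is.

No proper interval induces a Hamiltonian subdigraph of $G_1$. Indeed, a directed cycle uses nodes of all three kinds, so the interval would contain every $v''$. A cycle through $v''$ also contains $v'$ and $v'''$.

*Step 2.* Form a digraph $G_2$ on the nodes $x_1<y_1<z_1<x_2<\dots<z_m$. Its arcs are:

* both arcs between $x_i$ and $y_i$, and both arcs between $y_i$ and $z_i$;
* a *link* $(z_i,x_{i+1})$ for each $i<m$;
* a *chord* $(x_i,z_j)$ for each arc $(i,j)$ of $G_1$.

We call $\{x_i,y_i,z_i\}$ a *gadget*.

*Step 3.* Form an undirected graph $U$ by replacing each node $w$ of $G_2$, in place, by a triple $w^-<w^0<w^+$. The edges are $w^-w^0$ and $w^0w^+$ for each $w$, and $u^+w^-$ for each arc $(u,w)$ of $G_2$. Let $C$ be 0 on the edges of $U$ and 1 on the other pairs of distinct nodes.

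Consecutive nodes are adjacent in $U$. So on every interval the *monotone* tour, which visits the nodes in increasing order, costs at most 1. We prove the following statement.

> $(*)$ If $Z$ is a non-monotone Hamiltonian cycle of $U[I]$ for an interval $I$, then $I$ is the whole node set, $G_0$ is Hamiltonian, and $Z$ is not pyramidal.

Let $J$ be the interval of nodes of $G_2$ whose triples meet $I$, with first node $s$ and last node $t$. Each $w^0$ has only two neighbors, so it is not an end of $I$. Hence the triples of $J$ lie wholly in $I$, except that $s$ may contribute only $s^+$ and $t$ may contribute only $t^-$. In that event we call $s$ or $t$ *lone*.

The edges of $Z$ between different triples correspond to a set $A$ of arcs of $G_2$. Ignoring directions, $A$ is a cycle through $J$. A lone $s$ has two outgoing arcs in $A$, a lone $t$ has two incoming arcs, and every other node has one of each. Counting heads and tails shows that $s$ is lone exactly when $t$ is.

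If $|J|\le2$, then $Z$ can only be the monotone cycle through two complete triples. So $|J|\ge3$. Each $y_i\in J$ is then joined in $A$ to both $x_i$ and $z_i$. Its gadget lies in $J$ and is traversed either *forward*, as $x_i\to y_i\to z_i$, or *backward*.

Suppose $A$ contains a link $(z_i,x_{i+1})$. If $x_{i+1}\ne t$, then gadget $i+1$ lies in $J$. It is forward, because $x_{i+1}$ has only one incoming arc. If also $z_{i+1}\ne t$, then the outgoing arc of $z_{i+1}$ must be the next link. In the other direction, if $z_i\ne s$, then gadget $i$ is forward. If also $x_i\neq s$, then the incoming arc of $x_i$ is the previous link. Continuing both ways shows that $A$ contains the increasing path from $s$ to $t$. Then $Z$ is monotone, a contradiction.

So $A$ contains no link. The node $s$ has an outgoing arc and is therefore not a $z$-node. Likewise $t$ is not an $x$-node. Thus $J$ is a union of gadgets.

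In a forward gadget, the $z$-node now has no outgoing arc in $A$, so it must be a lone $t$. If $s$ and $t$ were lone, the first gadget would be forward and would therefore be all of $J$. This is impossible, because no arc joins $x_i$ and $z_i$. Hence no node is lone, and all gadgets are backward.

The chords in $A$ therefore give a Hamiltonian cycle on an interval of $G_1$. By Step 1 this interval is $[m]$, and $G_0$ is Hamiltonian. Finally, $Z$ contains the path $z_1^0\,z_1^+\,y_1^-\,y_1^0\,y_1^+\,x_1^-$, in which both $z_1^+$ and $y_1^+$ are peaks. This proves $(*)$.

By $(*)$, the monotone tour is optimal on every proper interval. It is also optimal on the whole node set if $G_0$ is not Hamiltonian.

If $G_0$ is Hamiltonian, then traversing all gadgets backward gives a tour of cost 0. The monotone tour costs 1, since $(z_m,x_1)$ is not an arc. By $(*)$, no other pyramidal tour costs 0. Hence $C$ is pyramidally solvable exactly when $G_0$ is not Hamiltonian. $\square$

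Consequently, unless P = NP, every polynomially testable sufficient condition for pyramidal solvability misses some symmetric matrix all of whose interval submatrices are pyramidally solvable.

## Appendix A

The names of the conditions, and the quantities $GW$ and $GD$, are those of [2, Appendix A].

**Claim 1.** *The matrix $B$ of Example 1 violates Baki's condition and every condition listed in [2, Appendix A].*

**Proof.** Since $\delta_5(2,3)=0<1=\delta_5(3,4)$, inequality (6) fails for $q=4$ and $S=\{5\}$. Next, each of
$$B(1,3)+B(5,2)-B(1,2)-B(5,3),$$
$$B(2,5)+B(4,3)-B(2,3)-B(4,5),$$
$$B(2,5)+B(3,4)-B(2,4)-B(3,5)$$
equals $-1$. The first excludes the Demidenko, Baki–Kabadi I and Enomoto–Oda–Ota conditions. The second excludes the van der Veen, Baki–Kabadi II, Oda I and Oda II conditions. The third excludes Demidenko's second condition.

For the generalized Demidenko–Warren condition, take $(a,b,x,u,v)=(1,4,6,2,3)$. In the submatrix with rows $1,2,5,6$ and columns $3,4,5,6$, a non-pyramidal tour costs 4, while the pyramidal tours cost $5,5,5,6$. So $GW<0$. Also
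$$GD(1,4,6)\le\delta_5(2,3)-\min\{\delta_5(6,4),\delta_5(1,6)\}=-1.\qquad\square$$

The last two claims show that four of the listed conditions, as stated there, are not contained in any pyramidally solvable class.

**Claim 2.** *The Enomoto–Oda–Ota, Oda I and Oda II conditions, even taken together, do not imply pyramidal solvability.*

**Proof.** All three conditions follow if, for $C$ and $C^T$ and all $a<b<u<v$,
$$C(a,b)+C(u,v)\le C(a,v)+C(u,b),\qquad\delta_v(b,u)\le\delta_v(a,b),$$
$$C(a,b)+C(v,u)\le C(a,u)+C(v,b),\qquad\delta_a(u,b)\le\delta_a(v,u).$$
Let $C(i,j)=20|y_i-y_j|+E(i,j)$, where $y=(0,0,1,1,2,2)$ and
$$E=\begin{pmatrix}0&0&1&4&4&4\\1&0&1&0&4&4\\1&1&0&4&0&4\\2&2&0&0&1&1\\4&4&2&1&0&0\\0&4&2&1&1&0\end{pmatrix}.$$
The first summand gives each inequality a slack of $40(y_u-y_b)$. This outweighs $E$ unless $(b,u)=(3,4)$. In that case $E$ and $E^T$ satisfy the inequalities for $a\in\{1,2\}$ and $v\in\{5,6\}$, by substitution.

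The tour $(1,2,4,3,5,6,1)$ minimizes the first summand and is the only tour of cost 0 in $E$. It is therefore the unique optimum, and it is not pyramidal. $\square$

**Claim 3.** *The generalized Demidenko–Warren condition, in the form summarized in [2], does not imply pyramidal solvability.*

**Proof.** Let $n=6$. Give the arcs $(1,2),(3,2),(3,4),(5,4),(5,6),(4,1)$ the respective costs $-4,-8,-16,-32,-64,-1$, and give all other arcs cost 0.

Consider a $4\times4$ submatrix defining $GW(a,b,x,u,v)$, for $C$ or for $C^T$. A non-pyramidal tour uses only arcs between $\{x-1,x\}$ and $[x-2]$, so it costs at least $-2^{x-1}-1$. Some pyramidal tour uses the negative arc joining $x-1$ and $x$, and costs at most $-2^x$. Thus $GW\ge0$ throughout.

However, the unique optimal tour is $(1,2,5,6,3,4,1)$, of cost $-85$, and it is not pyramidal. $\square$
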